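# Matrix models of complex size and supermatrix integrals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $\beta$-deformed matrix model with a polynomial potential, expanded around nondegenerate critical points at fixed filling numbers. For every $\beta>0$ and all complex filling numbers, we prove that the perturbative series is Borel summable in all but finitely many directions, and that its Borel sum is an entire function of the filling numbers. At positive integers this function is the normalized matrix integral along steepest descent contours. When some of these integers are replaced by negative multiples of $2/\beta$, it is the normalized supermatrix eigenvalue integral, of type $\mathrm U(N|M)$ for $\beta=2$ and $\mathrm{OSp}(N|2M)$ for $\beta=1$. A scalar external source and complex powers of characteristic polynomials are allowed.

## 1 Introduction

Every Feynman diagram of a matrix model is a polynomial in the size of the matrix. The perturbative series therefore makes sense for any complex size, although the matrix integral does not. This observation underlies the replica method, the relation $\mathrm O(-2N)\simeq\mathrm{Sp}(2N)$, and the matrix model description of conformal blocks. Since the series generally diverges, it does not by itself define a function of the size.

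Supermatrix models [1] are the natural candidates for negative size. Order by order, the $\mathrm U(N|M)$ model is the two-cut model with filling numbers $N$ and $-M$ [2]. Kimura [3] derived determinantal formulas, a duality and Toda equations for supermatrix integrals with an arbitrary potential. He noted that the equivalence $M\to-M$ holds at least perturbatively, and asked what becomes of the duality and the determinantal structure under this continuation. The question requires an analytic function of the filling numbers whose special values are the two kinds of integrals.

Such continuations have been studied where a closed formula is available, as for the lens space model [4] and the $\mathrm O(N)$ vector model [5]. Supermatrix integrals also appear as instanton sectors in the transseries proposed in [6]. For $\beta=2$ the series are related to isomonodromic $\tau$-functions [7], for which Borel summation can be approached through differential equations [8]. For general $\beta$, the two-cut cubic series has been identified with an irregular Virasoro block, as a formal series [9].

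In this paper we construct the continuation for every polynomial potential and every $\beta>0$, around nondegenerate critical points. We prove that the series at fixed complex filling numbers is Borel summable outside finitely many directions. Its sum is entire in the filling numbers, and it takes the matrix and supermatrix integrals as values. The precise statement is Theorem 1 in Sec. 2. Combined with [9, Theorem 7.4], it gives the Borel summability of the rank $3/2$ irregular block for every real central charge $c\le1$, outside two opposite directions.

The proof does not use integrability. Put $\theta=\beta/2$. If $n$ eigenvalues and $\bar n$ anti-eigenvalues occupy the *same* critical point, its filling number is $n-\bar n/\theta$. For irrational $\theta$ these numbers are dense in $\mathbb R$. In Sec. 3 we define the corresponding integrals, whose contours cross. They are Gaussian versions of the Dotsenko–Fateev integrals with two screening charges [10]. In Sec. 4 we interpolate between them to bound the Gaussian model of complex size. In Sec. 5 we write the general model as a convergent Coulomb gas expansion around such Gaussian clusters, using the stability arguments of Onsager and Ruelle [11]. The picture of a complex size as infinitely many particles of two kinds is familiar from the $z$-measures [12]. Sec. 6 contains the consequences for dualities and integrable equations.

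## 2 Supermatrix model and its perturbative series

We consider particles of charge $m=1$, the eigenvalues, and of charge $m=-1/\theta$, the anti-eigenvalues. These two charges are the roots of
$$\theta m^2+(1-\theta)m=1. \tag{2.1}$$
Let $W$ be a polynomial, $L\subset\mathbb C$ a finite set, and $\gamma_\lambda\in\mathbb C$ for $\lambda\in L$. The model is
$$\int\prod_a\Big(dx_a\,e^{-m_aW(x_a)/\hbar}\prod_{\lambda\in L}(\lambda-x_a)^{\gamma_\lambda m_a}\Big)\prod_{a<b}(x_a-x_b)^{2\theta m_am_b}. \tag{2.2}$$
The last product is the Jacobian of $\mathrm U(N|M)$ for $\theta=1$ [3], and that of $\mathrm{OSp}(N|2M)$ for $\theta=1/2$ [13]. A scalar source is a linear term in $W$.

Fix distinct critical points $c_1,\dots,c_K\notin L$ with $W''(c_i)\ne0$, and local coordinates $x=\varphi_i(u)$ such that
$$W(\varphi_i(u))=W(c_i)+u^2/2,\qquad \varphi_i(0)=c_i .$$
Suppose that the line $e^{i\alpha}\mathbb R$ contains no nonzero difference $W(c)-W(c_i)$, where $c$ runs over all critical points. Then $\varphi_i$ continues along $e^{i\alpha/2}\mathbb R$ and $ie^{i\alpha/2}\mathbb R$. The images are the *descent* and *ascent contours* of $c_i$. We call the direction $\alpha$ *admissible* if, in addition, these contours avoid $L$. All but finitely many directions are admissible.

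The contours are simple, and they meet only at the crossings $c_i$. Indeed, $\varphi_i(u)=\varphi_j(v)$ forces $W(c_i)=W(c_j)$ and $v=\pm u$. If $u\neq0$, local invertibility of $W$ gives $\varphi_i(\cdot)=\varphi_j(\pm\,\cdot)$ identically, so $i=j$ and $u=v$.

Attach each particle to one of the $c_i$. Write $\mathrm{Str}_ih=\sum m_ah(u_a)$ for the sum over the particles attached to $c_i$, and $p^{(i)}_k=\mathrm{Str}_iu^k$. The filling number is $\nu_i=p_0^{(i)}$. Define the following functions, all vanishing at the origin:
$$g_{ii}(u,v)=\log\frac{\varphi_i(u)-\varphi_i(v)}{\varphi_i'(0)(u-v)},\qquad g_{ij}(u,v)=\log\frac{\varphi_i(u)-\varphi_j(v)}{c_i-c_j}\quad(i\ne j),$$
$$f_i(u)=\sum_{\lambda\in L}\gamma_\lambda\log\frac{\lambda-\varphi_i(u)}{\lambda-c_i}.$$
By (2.1), the integrand of (2.2) in the variables $u_a$ is a constant, times $K$ independent Gaussian weights, times
$$\Phi=\exp\Big(\theta\sum_{i,j}(\mathrm{Str}_i\otimes\mathrm{Str}_j)g_{ij}+\sum_i\mathrm{Str}_i\big[(1-\theta)g_{ii}(u,u)+f_i(u)\big]\Big). \tag{2.3}$$

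Let $E_N$ be the average in the Gaussian ensemble $\prod e^{-u_a^2/2}\prod|u_a-u_b|^{2\theta}$ of $N$ eigenvalues. On polynomials in $p_1,p_2,\dots$, graded by $\deg p_k=k$, it is determined by $E_N[1]=1$ and the loop equations
$$E_N[p_{k+1}P]=E_N\Big[\Big(\theta\sum_{a+b=k-1}p_ap_b+(1-\theta)kp_{k-1}\Big)P+\sum_{l\ge1}l\,p_{l+k-1}\frac{\partial P}{\partial p_l}\Big], \tag{2.4}$$
where $k\geq 0$ and $p_0=N$. Odd moments vanish. A moment of degree $j$ is a polynomial of degree at most $j$ in $N$ and at most $j/2$ in $\theta$. This defines $E_N$ for complex $N$. With $E_\nu=\bigotimes_iE_{\nu_i}$, the normalized perturbative series is
$$\widehat Z(\nu;\hbar)=\sum_{k\ge0}z_k(\nu)\hbar^k,\qquad z_k(\nu)=E_\nu[\Phi_{2k}], \tag{2.5}$$
where $\Phi_j$ is the part of $\Phi$ of degree $j$. Each $z_k$ is a polynomial in $\nu$.

By (2.4), a monomial of degree $j$ has average at most $(Cj)^{j/2}$. The coefficients of $\Phi_j$ have absolute sum at most $C^j$. Hence the Borel transform
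$$B(\nu;\xi)=\sum_k z_k(\nu)\xi^k/k!$$
converges near $\xi=0$, locally uniformly in $(\nu,\theta)$. The series is *Borel summable in direction* $\alpha$ if $B$ continues to a sector around $e^{i\alpha}\mathbb R_+$ with at most exponential growth. Its sum is then
$$Z_\alpha(\nu;\hbar)=\frac1\hbar\int_0^{\infty e^{i\alpha}}e^{-\xi/\hbar}B(\nu;\xi)\,d\xi .$$

**Theorem 1.** *Let $\theta>0$, and let $\alpha$ be admissible.*

*(a) $B(\nu;\xi)$ continues holomorphically to all $\nu\in\mathbb C^K$ and all $\xi$ in a sector around $e^{i\alpha}\mathbb R_+$. There it is $O(e^{\eta|\xi|})$ for every $\eta>0$, locally uniformly in $\nu$. Thus $\widehat Z$ is Borel summable, and $Z_\alpha(\nu;\hbar)$ is entire in $\nu$ for every $\hbar$ with $\operatorname{Re}(e^{i\alpha}/\hbar)>0$.*

*(b) Suppose that each $\nu_i$ equals either $n_i$ or $-n_i/\theta$, with $n_i\in\mathbb Z_{\ge0}$. Put $n_i$ eigenvalues on the descent contour of $c_i$ in the first case, and $n_i$ anti-eigenvalues on its ascent contour in the second. Then $Z_\alpha(\nu;\hbar)$ equals the integral (2.2) divided by its leading term as $\hbar\to0$.*

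Multiplying $W$ and $\hbar$ by $e^{-i\alpha}$, we may take $\alpha=0$. A *configuration* then consists of real points of charge $1$ and imaginary points of charge $-1/\theta$. Note that $p_2=\sum|m_a||u_a|^2$ is positive definite on configurations. Put
$$d(N)=\theta N^2+(1-\theta)N .$$

**Lemma 2.** *For each $i$, let $J_i$ be a tempered distribution on the configurations of $n_i$ real and $\bar n_i$ imaginary points, and put $\nu_i=n_i-\bar n_i/\theta$. Assume that*
$$J_i[F(t\,\cdot)]=t^{-d(\nu_i)}J_i[F]\quad(t>0),\qquad J_i[Pe^{-p_2/2}]=E_{\nu_i}[P]. \tag{2.6}$$
*Then $\widehat Z(\nu;\hbar)$ is Borel summable in direction $0$, and*
$$Z_0(\nu;\hbar)=\hbar^{-D}J[e^{-p_2/2\hbar}\Phi], \tag{2.7}$$
*where $J=\bigotimes J_i$, $p_2=\sum p_2^{(i)}$ and $D=\sum d(\nu_i)/2$.*

*Proof.* Let all directions in $[-2\delta,2\delta]$ be admissible, and let $|\arg\zeta|\le\delta$. The function $\Phi(\zeta u)$ is a product of powers of nonvanishing smooth semialgebraic functions, so all its derivatives grow at most polynomially. Hence $z^DJ[e^{-zp_2/2}\Phi(\zeta\,\cdot)]$ is holomorphic for $\operatorname{Re}z>0$ and $|\arg\zeta|<\delta$. By homogeneity it depends only on $\hbar=\zeta^2/z$, which covers a sector of opening $\pi+4\delta$.

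For $|\zeta|\le1$, any fixed derivative of the Taylor remainder of order $2k$ of $\Phi(\zeta u)$ is at most $C^{k+1}|\zeta|^{2k}(1+|u|)^{2k+C}$. This follows from Cauchy's estimate where $\zeta u$ is small, and from polynomial growth elsewhere. Since $J$ has finite order, our function has the expansion (2.5) with remainders $C^{k+1}k!\,|\hbar|^k$ in closed subsectors. By Watson's theorem [14], such an expansion in a sector of opening greater than $\pi$ characterizes the Borel sum. ∎

Theorem 1(b) follows by taking for $J_i$ the normalized measure $\prod|u_a-u_b|^{2\theta m^2}\prod|du_a|$. Integration by parts gives (2.4) for either charge, by (2.1). The next three sections prove (a).

## 3 Gaussian supermatrix model with crossing contours

For either charge, define the entire function
$$\kappa_m(N)=\frac{\Gamma(\theta m^2)\,|m|^{\theta m(N-m)+1/2}}{\sqrt{2\pi}\;\Gamma(\theta mN)}.$$
Order a configuration by $|u_1|>\dots>|u_k|$, and put $N_l=N-m_1-\dots-m_l$. For any complex $N$, set
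$$d\omega_N=\prod_{l=1}^k\kappa_{m_l}(N_{l-1})|u_l|^{2\theta m_lN_l}\,d|u_l|\cdot H,\qquad H=\prod_{l<l'}\Big(1-\frac{u_{l'}}{u_l}\Big)^{2\theta m_lm_{l'}}. \tag{3.1}$$
The functional equation of $\Gamma$ gives
$$\kappa_1(N)\,\kappa_{-1/\theta}(N-1)=-\kappa_{-1/\theta}(N)\,\kappa_1(N+1/\theta). \tag{3.2}$$
So the modulus of the product of the $\kappa$'s does not depend on the order of the charges.

Write $\Lambda(q)=q^2\log(2+|q|)$ and $q_l=\operatorname{Re}N_l$. For bounded $\operatorname{Im}N$ we have
$$\prod_{l=1}^k|\kappa_{m_l}(N_{l-1})|\le\exp\Big(\frac\theta2\Lambda(q_k)-\frac\theta2\Lambda(q_0)+C(k+q_0^2+q_k^2)\Big). \tag{3.3}$$
Indeed, Stirling's formula bounds the logarithm of the $l$-th factor by $\frac\theta2(\Lambda(q_l)-\Lambda(q_{l-1}))+C(1+|q_l|)$. Reorder the charges so that $q_l$ steps towards zero as long as both kinds remain. Then $\sum(1+|q_l|)\le C(k+q_0^2+q_k^2)$.

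Now let $\theta$ be transcendental and $N=n-\bar n/\theta$ with $n,\bar n\in\mathbb Z_{\ge0}$. We call such $N$ a *lattice point*. The zeros of $1/\Gamma$ make (3.1) vanish if there are more than $n$ real or more than $\bar n$ imaginary points. Suppose that there are exactly $n$ real points $x_a$ and $\bar n$ imaginary points $iy_b$. By (3.2), the density is then
$$\text{const}\cdot\prod_{a<a'}|x_a-x_{a'}|^{2\theta}\prod_{b<b'}|y_b-y_{b'}|^{2/\theta}\prod_{a,b}(x_a-iy_b)^{-2}, \tag{3.4}$$
with the same constant for all orderings.

In the variables $r=|u_1|$ and $t_l=|u_{l+1}/u_l|\in[0,1]$, this measure reads
$$\prod_l\kappa_{m_l}(N_{l-1})\cdot r^{d(N)-1}dr\prod_{l\geq1}t_l^{d(N_l)-1}dt_l\cdot H. \tag{3.5}$$
To regularize it, multiply by $\prod|x_a|^{\sigma}\prod|y_b|^{\sigma'}$. The integral converges when $\operatorname{Re}\sigma$ and $\operatorname{Re}\sigma'$ are large. Taylor expansion at $r=0$ and at $t_l=0$ continues it meromorphically as a tempered distribution. We put $\sigma'=-\sigma/\theta$, which replaces $d(N_l)$ by $d(N_l)+\sigma N_l$, and call the result $J_N^\sigma$.

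**Proposition 3.** *$J_N^\sigma$ is regular at $\sigma=0$, and $J_N=J_N^0$ satisfies (2.6).*

*Proof.* **Absence of poles.** If the particles after the $l$-th comprise $n'$ real and $\bar n'$ imaginary points, then
$$d(N_l)=\theta n'(n'-1)+\bar n'(\bar n'-1)/\theta+n'+\bar n'-2n'\bar n'. \tag{3.6}$$
This is an integer only if $n',\bar n'\le1$. Hence only the last two particles $u,u'$, of charges $m,m'$, can produce a pole at $\sigma=0$. We integrate over them first. The test function and the interaction with the other particles form a function $G(u,u')$ that is smooth near the origin.

A pole can arise only from a mixed pair. Its residue is proportional to the angular integral of the part of the integrand of degree $-2$. This part is $G(0,0)(u-u')^{-2}$, and $\int_0^{2\pi}(\cos\phi-i\sin\phi)^{-2}d\phi=0$. So $J_N^\sigma$ is regular, and the homogeneity in (2.6) follows.

We also need the regularity of $J^\sigma_N[p_{-1}Pe^{-p_2/2}]$, where $p_{-1}=\sum m_a/u_a$. The last particle now produces a pole on each half-axis, but the two residues cancel and leave a principal value. For this test function the linear part of $G$ is a multiple of $mu+m'u'$. The additional term of degree $-2$ for a mixed pair is therefore proportional to
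$$\frac{(m/u+m'/u')(mu+m'u')}{(u-u')^2}=\frac{(m+m')^2}{(u-u')^2}+\frac{mm'}{uu'},$$
whose angular principal value also vanishes.

**Loop equations.** For large $\operatorname{Re}\sigma$ and $\operatorname{Re}\sigma'$, integrate (3.4) by parts along $\sum_au_a^k\partial_{u_a}$, and continue the resulting identity. By (2.1), the functional $P\mapsto J_N^\sigma[Pe^{-p_2/2}]$ satisfies (2.4) with the extra term $\sigma p_{k-1}P$. This term tends to zero with $\sigma$, including for $k=0$. Hence
$$J_N[Pe^{-p_2/2}]=M_NE_N[P]$$
for a constant $M_N$.

**Normalization.** For $n=0$, Mehta's integral gives $M_N=1$. For $n\ge1$ we show that $M_N=M_{N-1}$. Define $Q_k$ by $\sum_kz^kQ_k=\prod_a(1-zu_a)^{-\theta m_a}$. For even $k$,
$$E_N[Q_k]=(\theta N)_k\,(k-1)!!/k!. \tag{3.7}$$
It suffices to check this for positive integers $N$. The first diagonal entry of the tridiagonal model [15] is a standard Gaussian. It equals $\sum w_au_a$, with Dirichlet$(\theta,\dots,\theta)$ weights independent of the eigenvalues, and its conditional $k$-th moment is $k!\,Q_k/(\theta N)_k$.

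Write $J_N=\int_0^\infty t^{d(N)-1}dt\,\Sigma_N$, with $t=\sqrt{p_2}$ and $\Sigma_N$ a distribution on the sphere $p_2=1$. Let $k\to\infty$ through even values. Away from the points where one real particle equals $\pm1$, Cauchy's estimate shows that $Q_k$ and its derivatives decay exponentially. Near those points, (3.1) gives
$$\Sigma_N[F]=\kappa_1(N)\sum_\pm J_{N-1}\Big[|x|^{2\theta(N-1)-1}\prod_{u_a\in X}(1-u_a/x)^{2\theta m_a}F(x,X)\Big],\qquad x=\pm\sqrt{1-p_2(X)}.$$
There $Q_k=\frac{(\theta)_k}{k!}x^kG_k(X/x)$, where the $G_k$ are holomorphic and uniformly bounded near $0$, and $G_k(0)=1$. After rescaling $X$ by $k^{-1/2}$, the cut-off function $x^k$ tends to $e^{-p_2/2}$ in the Schwartz topology. Thus
$$\Sigma_N[Q_k]=\frac{2\kappa_1(N)}{\Gamma(\theta)}\,k^{\theta-1-d(N-1)/2}\big(M_{N-1}+o(1)\big).$$
Multiply by the radial integral $2^{(k+d(N))/2-1}\Gamma\big(\frac{k+d(N)}2\big)$ and compare with (3.7). Stirling's formula gives
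$$M_N=\sqrt{2\pi}\,\kappa_1(N)\frac{\Gamma(\theta N)}{\Gamma(\theta)}M_{N-1}=M_{N-1}.\qquad∎$$

We record two consequences. First, suppose that $F$ vanishes whenever a particle lies in a given annulus. Let $O$ and $X$ be the particles outside and inside the annulus. Fubini's theorem and continuation in $\sigma,\sigma'$ give
$$J_N[F]=\int d\omega_N(O)\;J_{N'}\Big[F(O,X)\prod_{u_o\in O,\,u_a\in X}(1-u_a/u_o)^{2\theta m_om_a}\Big],\qquad N'=N-\sum_{O}m_o . \tag{3.8}$$
The integral runs over outer configurations of all sizes.

Second, let $S_N$ be $J_N$ with the radial integral restricted to $p_2\le1$. For $P$ homogeneous of degree $j$,
$$S_N[P]=\frac{2^{-(j+d(N))/2}}{\Gamma\big(1+(j+d(N))/2\big)}\,E_N[P]. \tag{3.9}$$
We take (3.9) as the definition of $S_N$ on polynomials for all $N\in\mathbb C$ and all $\theta>0$. It is entire in $N$.

## 4 Continuation in the matrix size

We now show that $S_N$ grows subexponentially with the degree. This will allow us to apply it to cutoff functions when $N$ is complex.

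Let $I\subset(0,\infty)$ be a compact interval. Denote by $\|P\|_R$ the supremum of $|P|$ over all $\theta\in I$ and all configurations with at most $R$ points and $p_2\le1$. We will use Kellogg's form of Markov's inequality [16]: on a Euclidean unit ball, the directional derivatives of a polynomial of degree $j$ are at most $j^2$ times its supremum.

Call a transcendental $\theta\in I$ *$R$-regular* if $|\theta-1|\ge1/R$ and
$$|d(n'-\bar n'/\theta)+k|\ge R^{-10}$$
for all integers $k\ge0$ and $0\le n',\bar n'\le R$ with $\max(n',\bar n')\ge2$.

**Lemma 4.** *There are $C,c_1>0$ with the following property. If $R$ is large, $\theta$ is $R$-regular, $N=n-\bar n/\theta$ with $n+\bar n\le R$, and $\deg P\le j$ with $j\geq1$, then*
$$|S_N[P]|\le\exp\big(CR\log(Rj)-(\theta/2+c_1)\Lambda(N)\big)\|P\|_R .$$

*Proof.* By the maximum principle, it suffices to bound the regularized integral on the circle $|\sigma|=R^{-12}$. There every exponent $s=d(N_l)+\sigma N_l$ is at distance at least $cR^{-13}$ from $\mathbb Z_{\le0}$, and $\operatorname{Re}s\ge-C$.

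There are at most $4^R$ choices of half-axes for the ordered particles. For each choice use (3.5), replacing $r$ by $t_0=\sqrt{p_2}\in[0,1]$. Thus $u=t_0w/\sqrt{p_2(w)}$, where $|w_l|=t_1\cdots t_{l-1}$, and the integrand acquires the factor $p_2(w)^{-(d(N)+\sigma N)/2}$.

Put $\eta=(Rj)^{-2}$. For $G=\sum G_kt^k$ near $0$, the regularized integral in one variable is
$$\int_0^1t^{s-1}G\,dt=\int_\eta^1t^{s-1}G\,dt+\sum_kG_k\frac{\eta^{s+k}}{s+k}.$$
It is at most $(Rj)^C$ times the supremum of $|G|$ on $[0,1]\cup\{|t|\le2\eta\}$. We bound the integrand on the product of these sets. There $u$ is within $CR\eta$ of the real ball, so $|P(u)|\le C\|P\|_R$ by Markov's inequality and Taylor's formula.

To bound $H$, put $\tau=1-1/R$, and let $v_{ll'}$ be the smaller of $u_l,u_{l'}$ divided by the larger. For equal charges we use $|1-v|^2\le\tau^{-1}|1-\tau v|^2$. For opposite charges, $v$ is imaginary or small, so $\log|1-v|=\log|1-\tau v|+O(1/R)$. The kernel
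$$-\log|1-\tau v_{ll'}|=\sum_{k\geq1}\frac{\tau^k}{k}\,e^{-k\left|\log|u_l|-\log|u_{l'}|\right|}\cos k(\arg u_l-\arg u_{l'})$$
is positive semidefinite, with diagonal entries $\log R$. Therefore $|H|\le e^{CR\log R}$.

By (3.3), the $\kappa$'s contribute at most $\exp(-\frac\theta2\Lambda(N)+C(R+N^2))$. It remains to gain the factor $e^{-c_1\Lambda(N)}$ for large $|N|$.

Let $l_0=\lfloor c|N|\rfloor$ with $c$ small. For $l<l_0$ we have $|N_l|\ge|N|/2$, so the exponent of $t_l$ has real part at least $D_0=\theta N^2/8$. These variables need no regularization. Since $|p_2(w)|\ge c\,l_0|w_{l_0}|^2$, we can extract from the integrand the factor
$$\Big(\frac{(t_1\cdots t_{l_0-1})^2}{|p_2(w)|}\Big)^{D_0/2}\le(C/l_0)^{D_0/2}.$$
The remaining power of $p_2(w)$ is at most $R^Ce^{CN^2}$. The extracted factor absorbs all terms $e^{CN^2}$, which proves the lemma. ∎

**Proposition 5.** *Fix $\theta_0>0$ and $Y>0$. If $I$ is a sufficiently short interval around $\theta_0$, there are $C,c>0$ such that*
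$$|S_N[P]|\le\exp\big(Cj^{0.98}-(\theta/2+c)\Lambda(q)\big)\|P\|_R,\qquad R=C(j^{0.6}+|q|), \tag{4.1}$$
*for all $\theta\in I$, all $N$ with $\operatorname{Re}N=q$ and $|\operatorname{Im}N|\le Y$, and all $P$ of degree at most $j$, where $j\ge1$.*

*Proof.* We may assume that $j$ is large and even. By (3.9),
$$U(N,\theta)=2^{d(N)/2}\,\Gamma\big(1+(j+d(N))/2\big)\,S_N[P]$$
is a polynomial of degree at most $j$ in each variable. Put $\Delta=j^{-0.55}$ and $R_0=j^{0.6}$.

**Good values of $\theta$.** By Dirichlet's theorem, each $\theta_*\in I$ has a reduced fraction $a/b$ with $b\le R_0$ and $|1/\theta_*-a/b|\le1/(bR_0)$. Outside a set of measure $C/(\Delta R_0)=Cj^{-0.05}$, we have $b\ge6/\Delta$. Any $b$ consecutive multiples of $1/\theta_*$ are then $\Delta/3$-dense modulo $1$. So there are lattice points $N_k^*$ for $\theta_*$, each with at most $R$ particles, such that
$$|N_k^*-q-k\Delta|\le\Delta/3,\qquad |k|\le j .$$

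By (3.6), each inequality in the definition of regularity concerns a nonzero integer polynomial in $\theta_*$ of degree at most two. It therefore fails on a set of measure $O(R^{-5})$. Only $O(R^2)$ of these inequalities can fail, because $d$ is bounded below. Hence all $\theta_*$ outside a set of measure $Cj^{-0.05}$ are $R$-regular and admit the points $N_k^*$. We call these values good.

**Interpolation in $N$.** Let $T=\lceil Y/\Delta\rceil$. The Lagrange polynomial of the point $N_k^*$, evaluated at $N$, has modulus at most
$$\prod_{l\ne k}\frac{|l|+T+1}{|l-k|-2/3}\le\frac{36j^2\,(j+T+1)!^2}{(j+k)!\,(j-k)!}\le36j^2(j+T+1)^{2T+2}.$$
For good $\theta_*$ we thus have $|U(N,\theta_*)|\le e^{Cj^{0.56}}\max_k|U(N_k^*,\theta_*)|$.

**Interpolation in $\theta$.** The Remez inequality [16] implies the following. If a polynomial of degree $j$ is bounded by $1$ on $I$ outside a set of relative measure $s\le1/2$, then it is bounded by $e^{Cj\sqrt s}$ on $I$. Passing from good $\theta_*$ to any $\theta\in I$ therefore costs $e^{Cj^{0.975}}$.

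**Return to $S_N$.** The values of $d$ at $(N,\theta)$ and at $(N_k^*,\theta_*)$ differ by at most $C|I|q^2+Cj^{0.45}(|q|+j^{0.45})$. The logarithms of the moduli of the two prefactors in $U$ differ by at most this quantity times $C\log(j+q^2)$. These constants do not depend on $|I|$.

If $|q|\le j^{0.46}$, this loss and $\Lambda(q)$ are both $O(j^{0.93})$, and Lemma 4 gives (4.1). If $|q|>j^{0.46}$, the loss is $(C|I|+o(1))\Lambda(q)$ as $j\to\infty$. In this case we also have $\Lambda(N_k^*)=(1+o(1))\Lambda(q)$ and $R\log(Rj)=o(\Lambda(q))$. For short $I$, Lemma 4 gives (4.1) with $c=c_1/2$. ∎

## 5 Borel summation with an arbitrary potential

Fix a ball centered at $0$ in $\mathbb C^K$ for $\nu$, and a short interval $I$ for $\theta$. We introduce a small parameter $\varepsilon$. The constants $c$ and $C$ do not depend on it, while $C_\varepsilon$ may.

### Separating inner and outer particles

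Choose $\rho_0$ so small that $\varphi_i$, $g_{ij}$ and $f_i$ are holomorphic for $|u|,|v|\le3\rho_0$, and that $\varphi_i(\{|u|\le3\rho_0\})$ avoids the contours of the other $c_j$. Put $\rho_a=\rho_0e^{-\varepsilon a}$ for $a\in\mathbb Z_{\ge0}$.

We call a function *Gevrey* if its $l$-th derivative is bounded by $A^{l+1}\,l!^{1.005}$ for some $A$. Take Gevrey functions $\chi^\pm,\psi:[0,\infty)\to[0,1]$ such that

- $\chi^-=1$ on $[0,e^{-\varepsilon/2}]$ and $\chi^-=0$ beyond $e^{-\varepsilon/4}$;
- $\chi^+=0$ on $[0,1]$ and $\chi^+=1$ beyond $e^{\varepsilon/2}$;
- $\psi=1$ on $[0,1/4]$ and $\psi=0$ beyond $1/2$.

For a configuration attached to one critical point, sum over its decompositions into two parts:
$$\pi_a=\sum_{O\sqcup X}\ \prod_{u\in O}\chi^+(|u|/\rho_a)\prod_{u\in X}\chi^-(|u|/\rho_a)\;\psi\big(\varepsilon p_2(X)/\rho_a^2\big).$$
At most one term is nonzero, so $0\le\pi_a\le1$.

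Suppose that $\pi_b<1$ for all $b<a$. For each such $b$, either the annulus $e^{-\varepsilon/2}<|u|/\rho_b<e^{\varepsilon/2}$ is occupied, or the particles inside it have $p_2>\rho_b^2/4\varepsilon$. These annuli are disjoint. A single particle contributes at most $C/\varepsilon$ to the sum $\sum_bp_2(\text{inside }\rho_b)/\rho_b^2$. Hence $a$ is at most $C$ times the total number of particles. At a lattice point we therefore have a finite smooth partition of unity
$$1=\sum_a\pi_a\prod_{b<a}(1-\pi_b).$$
If moreover $\pi_a>0$, the whole inner part $X$ contributes at most $C/\varepsilon^2$ to the same sum. Where the $a$-th term is nonzero, we thus have
$$a\le C(\#O+1/\varepsilon). \tag{5.1}$$

Insert this partition into (2.7) at each critical point and apply (3.8). Rescale the inner particles by $\rho_{a_i}/\sqrt\varepsilon$. We obtain
$$Z_0(\nu;\hbar)=\hbar^{-D}\sum_{a\in\mathbb Z_{\ge0}^K}\int d\omega_\nu(O)\,\chi^+(O)\,e^{-p_2(O)/2\hbar}\,\Phi_O\prod_i\Big(\frac{\rho_{a_i}}{\sqrt\varepsilon}\Big)^{d(\nu_i')}S_{\nu'}[F]. \tag{5.2}$$
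Here $O=(O_1,\dots,O_K)$ is restricted by (5.1) for each $i$, and $\chi^+(O)$ is the product of its cutoffs. The inner charge is $\nu_i'=\nu_i-\sum_{O_i}m_o$. The factor $\Phi_O$ is (2.3) evaluated on $O$ together with point charges $\nu_i'$ at $u=0$.

The function $F$ collects the dependence on the inner particles. It is the product of the cutoffs $\chi^-$ and $\psi$, the factors $1-\pi_b$, the inner Gaussian factor, and
$$\exp\Big(\sum_i\mathrm{Str}_ih_i+\theta\sum_{i,j}(\mathrm{Str}_i\otimes\mathrm{Str}_j)\tilde g_{ij}\Big). \tag{5.3}$$
Before rescaling, $\tilde g_{ij}(u,v)=g_{ij}(u,v)-g_{ij}(u,0)-g_{ij}(0,v)$ and
$$h_i(u)=2\theta\sum_{O}m_o\log\frac{x_o-\varphi_i(u)}{x_o-c_i}+2\theta\sum_j\nu_j'g_{ij}(u,0)+(1-\theta)g_{ii}(u,u)+f_i(u),$$
where the $x_o$ are the positions of the outer particles in the $x$-plane.

So far $\theta$ is transcendental and each $\nu_i$ is a lattice point. We now show that the right side of (5.2) makes sense and converges for all $\theta\in I$ and all $\nu$ in the ball.

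Put $q_i=\operatorname{Re}\nu_i'$, $k=\#O$, $|a|=\sum a_i$ and $\ell(x)=\min_i|x-c_i|$. Let $n_s$ be the number of outer particles in the shell $e^s\le\ell<e^{s+1}$, and set
$$\mathcal N^2=\sum_{s\in\mathbb Z}n_s^2,\qquad \Omega=C_0+2\max_o|x_o|,$$
where $C_0$ is a large fixed constant.

### The inner particles

**Lemma 6.** *$S_{\nu'}[F]$ extends to a function that is holomorphic in $\nu$ and in $\operatorname{Re}\hbar>0$, and continuous in $\theta$. With $A=1+|q|+\mathcal N\log\Omega$, it satisfies*
$$|S_{\nu'}[F]|\le\exp\Big(C_\varepsilon\big(A^{3/2}+|\hbar|^{-0.99}\big)-(\theta/2+c)\sum_i\Lambda(q_i)\Big).$$

*Proof.* We first show that $|h_i|\le C_\varepsilon A$ on the disc $|u|\le e^{-\varepsilon/8}\rho_{a_i}$. Each logarithm is holomorphic there and at most $C_\varepsilon\rho_{a_i}/|x_o-c_i|$. There are three kinds of outer particles.

- Those with $|u_o|>\rho_0$ number at most $C\mathcal N\log\Omega$.
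- The remaining particles of $O_i$ contribute at most $C_\varepsilon\mathcal N$, by a geometric sum over the shells.
- For the remaining particles of $O_j$ with $j\neq i$, replace $x_o$ by $c_j$. The total error is at most $C\sum\ell(x_o)\le C\mathcal N$, and their total charge is $O(A)$.

Next we expand $F$ in polynomials. In the rescaled variables, fix $b$ with $b^2\ge\max(1,\theta)$ on $I$. For each critical point take the generators
$$p_1,\qquad \mathrm{Str}\,u^2T_l(u^2/b^2),\qquad \mathrm{Str}\,u^3T_l(u^2/b^2),\qquad T_l(2p_2-1),$$
where $T_l$ is the Chebyshev polynomial. Each generator has $\|\cdot\|_R\le C\sqrt R$. For a series $\sum c_GG$ in products $G$ of generators, and for $M\ge1$, put
$$\Big|\sum c_GG\Big|_M=\sum|c_G|\,M^{\#\text{factors of }G}\exp\big((\deg G)^{0.99}\big).$$
This norm is submultiplicative.

Let $f$ be Gevrey on both axes and holomorphic near $0$, with $f(0)=0$. Then $f=f'(0)u+u^2f_0(u^2)+u^3f_1(u^2)$, where $f_0$ and $f_1$ are Gevrey on $[-b^2,b^2]$. Their Chebyshev coefficients decay like $\exp(-\text{const}\cdot l^{1/1.005})$. So $\mathrm{Str}f$ has an expansion of norm $O(M)$, uniformly over bounded families of such $f$. The same holds for a Gevrey function of $p_2\in[0,1]$. We apply this to the factors of $F$.

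1. In (5.3), multiply each function of one variable by a fixed Gevrey cutoff. Take it equal to $1$ on the support of $\chi^-$, and compactly supported in the disc above. This does not change $F$. Expanding $\tilde g_{ij}$ in its Taylor series, we bound the norm of (5.3) by $\exp(C_\varepsilon(AM+M^2))$.

2. On the ball $p_2\le1$, at most $C/\varepsilon$ particles lie in the support of $f=1-\chi^-$. By Newton's identities, $\prod(1-f(u))$ is there a fixed polynomial in the sums $\sum f(u)^l=\mathrm{Str}(f^l/m)$. Here $m$ is constant on each axis and $f$ vanishes near $0$. The norm is at most $C_\varepsilon M^{C_\varepsilon}$.

3. On the support of the cutoffs, $1-\pi_{a_i-l}$ has the form $1-y\,\psi(y'+e^{-2\varepsilon l}p_2)$. The numbers $y\in[0,1]$ and $y'\geq0$ depend only on $O$. Its norm is at most $1+CMe^{-2\varepsilon l}$, so the product over $l$ has norm at most $e^{C_\varepsilon M}$. The factor $\psi(p_2)$ has norm $O(M)$.

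4. The Gaussian factor is $e^{-zp_2}$, with $\operatorname{Re}z\ge0$ and $|z|\le C_\varepsilon/|\hbar|$. Its $l$-th Chebyshev coefficient is at most $2\min(1,e^{C|z|}2^{-l})$. Its norm is therefore at most $CM\exp(C_\varepsilon|\hbar|^{-0.99})$.

Altogether,
$$|F|_M\le\exp\big(C_\varepsilon(AM+M^2+|\hbar|^{-0.99})\big).$$
We define $S_{\nu'}[F]$ term by term. At lattice points this agrees with its previous meaning, since the series converges in $C^\infty$ on the ball by Markov's inequality.

Apply Proposition 5 at each critical point to the terms of degree $j$, and put $M_j=C(1+j^{0.6}+|q|)^{1/2}$. This gives
$$|S_{\nu'}[F]|\le Ce^{-(\theta/2+c)\sum\Lambda(q_i)}\sum_j e^{Cj^{0.98}-j^{0.99}}\,|F|_{M_j}.$$
Since $AM_j+M_j^2\le A^{3/2}+2M_j^3\le C(A^{3/2}+j^{0.9})$, the bound follows. The convergence is locally uniform, which gives holomorphy and continuity. ∎

### The outer particles

**Lemma 7.** *On the support of $\chi^+(O)$,*
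$$\Big|d\omega_\nu(O)\,\Phi_O\prod_i\rho_{a_i}^{d(\nu_i')}\Big|\le\exp\Big(-c\mathcal N^2+\frac\theta2\sum_i\Lambda(q_i)+C\big(k+|q|^2+\varepsilon|a|+\log^4\Omega\big)\Big)\prod_o\frac{|dx_o|}{\ell(x_o)} .$$

*Proof.* The $\kappa$'s are bounded by (3.3). The functions $f_i$ contribute at most $\exp(Ck+C\mathcal N\log^2\Omega)$, which is absorbed in the stated bound. The imaginary parts of the $g_{ij}(0,u_o)$ are bounded. Hence, up to a factor $e^{O(1+k+|q|^2+\varepsilon|a|)}$, what remains is
$$\prod_{o<o'}|x_o-x_{o'}|^{2\theta m_om_{o'}}\prod_{o,i}|x_o-c_i|^{2\theta m_oq_i}\prod_i\rho_{a_i}^{d(q_i)}\prod_o|dx_o|. \tag{5.4}$$

The descent and ascent contours cross orthogonally at the $c_i$, are otherwise disjoint, and have different asymptotic directions. So particles of opposite charge satisfy $|x-x'|\ge c\max(\ell(x),\ell(x'))$. We also have $|x_o-c_i|\ge c\rho_{a_i}$.

Spread the charge $m_o$ uniformly over the circle of radius $\delta\ell(x_o)$ around $x_o$. Spread $q_i$ over the circle of radius $\delta\rho_{a_i}$ around $c_i$. For a small fixed $\delta$, only the discs of outer particles of equal charge can overlap. Finally, put the charge $-\sum\operatorname{Re}\nu_i$ on the circle $|x|=\Omega$.

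The resulting measure $\mu$ is neutral. Its energy $\mathcal E=-\iint\log|x-x'|\,d\mu\,d\mu$ is a positive multiple of the Dirichlet integral of its potential. Hence
$$\Big|\int f\,d\mu\Big|\le C\|\nabla f\|_{L^2}\,\mathcal E^{1/2} \tag{5.5}$$
for every Lipschitz function $f$ that is constant near infinity.

Averaging over circles can only increase $\log|x-x'|$, and leaves it unchanged for disjoint discs. Subtracting the self-energies and using (2.1), we bound (5.4) by
$$\exp\big(-\theta\mathcal E+(1-\theta)\mathcal L+C(k+|q|^2+\log\Omega)\big)\prod_o\frac{|dx_o|}{\ell(x_o)},$$
where $\mathcal L=\sum_om_o\log\ell(x_o)+\sum_iq_i\log\rho_{a_i}$.

We apply (5.5) twice. First take
$$f=\log\min\big(\Omega,\ \min_i\max(|x-c_i|,\rho_{a_i})\big).$$
Then $\mathcal L=\int f\,d\mu+O(k+|q|+\log\Omega)$ and $\|\nabla f\|^2\le C(\varepsilon|a|+\log\Omega)$. Therefore
$$|(1-\theta)\mathcal L|\le\theta\mathcal E/2+C(k+|q|+\varepsilon|a|+\log\Omega).$$

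Second, the separation of the contours gives a function $v$ with $|v|\le1$ and $|\nabla v|\le C/\ell$ that equals the sign of the charge on every outer disc. Let $\chi\ge0$ be a Lipschitz function equal to $1$ on $[-1,2]$ and supported in $[-2,3]$. Take
$$f=v\sum_sn_s\,\chi(\log\ell-s).$$
Then $\sup|f|$ and $\|\nabla f\|$ are $O(\mathcal N)$, while $\int f\,d\mu\ge c\mathcal N^2-C\mathcal N(1+|q|)$. It follows that $\mathcal N^2\le C(\mathcal E+1+|q|^2)$. These estimates together prove the lemma. ∎

### Proof of Theorem 1(a)

Multiply the bounds of Lemmas 6 and 7. The terms $\frac\theta2\Lambda(q_i)$ cancel. The remaining factor $e^{-c\sum\Lambda(q_i)}$ absorbs all factors $e^{C_\varepsilon|q|^2}$, including $\varepsilon^{-d(\nu_i')/2}$. By Young's inequality,
$$C_\varepsilon(\mathcal N\log\Omega)^{3/2}\le c\mathcal N^2/2+C'_\varepsilon\log^6\Omega .$$
By (5.1), we also have $\mathcal N^2\ge k\ge|a|/C-K/\varepsilon$. Finally, $p_2(O)\ge c\Omega^2-C$.

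For $\operatorname{Re}(1/\hbar)\ge\eta>0$, the integrand of (5.2) is therefore at most
$$C_{\varepsilon,\eta}\exp\big(C_\varepsilon|\hbar|^{-0.99}-(c-C\varepsilon)|a|+C_\varepsilon\log^6\Omega-c\eta\Omega^2\big)\prod_o\frac{C\,|dx_o|}{\ell(x_o)} .$$
On the contours, each shell has bounded measure $|dx|/\ell$. The integral of the last product over all configurations with $\Omega\le2^l$ is thus at most $e^{C(l+\varepsilon|a|)}$. For small $\varepsilon$, the sums over $l$ and $a$ converge.

So (5.2) defines a function $\widetilde Z_0(\nu;\hbar)$ that is holomorphic for $\nu$ in the ball and $\operatorname{Re}\hbar>0$, and continuous in $\theta$. It satisfies
$$|\widetilde Z_0|\le C_\eta\exp(C'|\hbar|^{-0.99})\qquad\text{for }\operatorname{Re}(1/\hbar)\ge\eta. \tag{5.6}$$
For transcendental $\theta$, it equals the Borel sum at the lattice points.

Choose a small $\delta$ such that all directions in $[-2\delta,2\delta]$ are admissible, and repeat the construction in the directions $\pm\delta$. At lattice points the three functions agree on the overlaps of their half-planes, by the proof of Lemma 2. Lattice points are dense in $\mathbb R^K$, so the functions agree for all $\nu$ by the identity theorem. They agree for all $\theta$ by continuity. We obtain a single function $\widetilde Z$ on a sector of opening $\pi+2\delta$.

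Now put
$$\widetilde B(\nu;\xi)=\frac1{2\pi i}\int e^{\xi z}\,\widetilde Z(\nu;1/z)\,\frac{dz}z ,$$
integrating upwards along the two rays that leave $z=\eta/\cos\delta$ in the directions $\pm(\pi/2+\delta)$. By (5.6), this function is holomorphic for $|\arg\xi|<\delta$, and independent of $\eta$. For $|\arg\xi|\le\delta/2$ it is $O(e^{2\eta|\xi|})$ at infinity.

At lattice points, Laplace inversion gives $\widetilde B=B$. For small $\xi$ in the sector, both sides are holomorphic in $\nu$ and continuous in $\theta$, so they agree for all $\nu$ and $\theta$. Hence $\widetilde B$ is the required continuation of $B$. The ball, $\theta_0$ and $\eta$ were arbitrary, and the theorem follows. ∎

## 6 Duality and integrable equations

Borel summation respects sums and products [14], and the coefficients $z_k$ are polynomials in $\nu$ and $\gamma$. An algebraic identity between the series, with polynomial coefficients, therefore extends from positive integers to complex parameters. By Theorem 1 it then holds for the Borel sums. Throughout this section the directions are admissible.

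### Dualities

The equations (2.3) and (2.4) are preserved when $\theta\to1/\theta$, $p_k\to-\theta p_k$, $\gamma\to-\gamma/\theta$, and the variance is multiplied by $-\theta$. For every polynomial potential we obtain
$$Z^{\theta}_\alpha(\nu,\gamma;\hbar)=Z^{1/\theta}_{\alpha+\pi}(-\theta\nu,-\gamma/\theta;-\theta\hbar),\qquad\nu\in\mathbb C^K. \tag{6.1}$$
For $\theta=1/2$, this is $\mathrm O(-2N)\simeq\mathrm{Sp}(2N)$ as an identity of entire functions.

For $W=x^2/2$ and $L=\{\lambda\}$, the duality of [17] exchanges the matrix size with the power of the characteristic polynomial. It now holds for all complex $N$ and $\gamma$:
$$Z_\alpha^\theta(N,\gamma;\hbar)=Z_{\alpha+\pi}^{1/\theta}(\gamma,N;-\theta\hbar). \tag{6.2}$$

### Determinantal formula and Toda equation

Let $\theta=1$ and $K=1$, with any polynomial potential and critical point $c$. We list in brackets the points of exponent $1$, followed after a bar by those of exponent $-1$. The determinantal formula for ratios of characteristic polynomials [3, 18] holds for all complex $N$:
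$$Z_N^{\,p-1}\,Z_N[\lambda_1,\dots,\lambda_p\,|\,\mu_1,\dots,\mu_p]\;\det_{a,b}\frac1{\lambda_a-\mu_b}=\det_{a,b}\frac{Z_N[\lambda_a|\mu_b]}{\lambda_a-\mu_b}. \tag{6.3}$$
For one cut and a scalar source, this confirms the expectation in [3] that the determinantal structure survives the continuation.

For positive integers $N$, apply Jacobi's identity to the Gram matrix of the bases $\{1,(\lambda-x)x^k\}_{k<N}$ and $\{1,(\mu-x)x^k\}_{k<N}$. After normalization it gives the discrete Toda equation
$$Z_N\,Z_N[\lambda,\mu]-Z_N[\lambda]\,Z_N[\mu]=\frac{N\hbar}{W''(c)(\lambda-c)(\mu-c)}\,Z_{N+1}\,Z_{N-1}[\lambda,\mu]. \tag{6.4}$$
This equation also holds for all complex $N$.

## 7 Discussion

We have shown that the matrix and supermatrix eigenvalue integrals of Theorem 1(b) are values of one entire function of the filling numbers. This function is determined by the perturbative series and an admissible direction.

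The direction matters even for a convex potential. Take $W=x^2/2+x^4/4$, $c_1=0$ and $L=\emptyset$. The admissible directions are the non-real ones. Let $Z_\pm(N;\hbar)$ be the sums just above and just below the positive axis. For positive integers $N$, both equal the normalized integral over real eigenvalues.

For $N=-1/\theta$, however, $z_k=(4k-1)!!\,(\theta/4)^k/k!$. By Pringsheim's theorem, the Borel transform has a singularity on the positive axis. Watson's theorem then gives $Z_+\ne Z_-$ for some $\hbar>0$. Since $Z_+-Z_-$ is entire in $N$, the series is Borel summable along the positive axis only for a discrete set of sizes. The Stokes directions of the anti-eigenvalues, which are invisible at positive integers $N$, must therefore be excluded in Theorem 1.

Several questions remain. Our estimates are locally uniform in the filling numbers and do not cover the 't Hooft limit. We have not computed the jump of $Z_\alpha$ across a Stokes direction, although (5.2) suggests a sum over shifts of $\nu$ by $\mathbb Z+\theta^{-1}\mathbb Z$. Finally, a non-scalar source changes the Coulomb interaction in (2.2). The Fourier duality of [3] with complex multiplicities of the source eigenvalues thus requires a further argument.

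## References

[1] L. Alvarez-Gaumé and J. L. Mañes, *Supermatrix models*, Mod. Phys. Lett. A6 (1991) 2039; S. A. Yost, *Supermatrix models*, Int. J. Mod. Phys. A7 (1992) 6105.

[2] R. Dijkgraaf and C. Vafa, *N=1 supersymmetry, deconstruction, and bosonic gauge theories*, hep-th/0302011; M. Mariño and P. Putrov, *Exact results in ABJM theory from topological strings*, arXiv:0912.3074.

[3] T. Kimura, *Duality and integrability of supermatrix model with external source*, preprint IPHT-T14/118 (2014).

[4] H. Awata, S. Hirano and M. Shigemori, *The partition function of ABJ theory*, arXiv:1212.2966.

[5] D. Benedetti, R. Gurau, H. Keppler and D. Lettera, *The small-N series in the zero-dimensional O(N) model: constructive expansions and transseries*, arXiv:2210.14776.

[6] M. Mariño, R. Schiappa and M. Schwick, *New instantons for matrix models*, arXiv:2210.13479; J. Kager, J. Rodrigues, R. Schiappa, M. Schwick and N. Tamarin, *Exact solutions to matrix models and string theories*, arXiv:2602.15101 and arXiv:2611.23366.

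[7] G. Bonelli, O. Lisovyy, K. Maruyoshi, A. Sciarappa and A. Tanzini, *On Painlevé/gauge theory correspondence*, arXiv:1612.06235; H. Nagoya and H. Nakagawa, *Degeneration limits of Virasoro vertex operators and Painlevé tau functions*, arXiv:2601.11111.

[8] M. Alameddine, O. Marchal, N. Nikolaev and N. Orantin, *The WKB Riemann–Hilbert problem for the Painlevé I system*, arXiv:2610.20123. See also *Borel summation, exact WKB and the direct monodromy problem for the six Painlevé equations*, arXiv:2612.07304.

[9] Z. Cheng, B. Haghighat and R. Senghaas, *Refined Argyres–Douglas free energies from geometry, matrix models and irregular blocks*, arXiv:2612.36402.

[10] V. S. Dotsenko and V. A. Fateev, Nucl. Phys. B251 (1985) 691; M. Feigin, M. Hallnäs and A. P. Veselov, *Baker–Akhiezer functions and generalised Macdonald–Mehta integrals*, J. Math. Phys. 54 (2013) 052106.

[11] L. Onsager, *Electrostatic interaction of molecules*, J. Phys. Chem. 43 (1939) 189; D. Ruelle, *Superstable interactions in classical statistical mechanics*, Commun. Math. Phys. 18 (1970) 127.

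[12] A. Borodin and G. Olshanski, *Z-measures on partitions and their scaling limits*, European J. Combin. 26 (2005) 795.

[13] T. Guhr and H. Kohler, *Recursive construction for a class of radial functions II: Superspace*, math-ph/0012047.

[14] W. Balser, *From Divergent Power Series to Analytic Functions*, Lecture Notes in Math. 1582, Springer (1994).

[15] I. Dumitriu and A. Edelman, *Matrix models for beta ensembles*, J. Math. Phys. 43 (2002) 5830.

[16] O. D. Kellogg, *On bounded polynomials in several variables*, Math. Z. 27 (1928) 55; P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer (1995).

[17] T. H. Baker and P. J. Forrester, Commun. Math. Phys. 188 (1997) 175; E. Brézin and S. Hikami, Commun. Math. Phys. 214 (2000) 111; P. Desrosiers, *Duality in random matrix ensembles for all β*, Nucl. Phys. B817 (2009) 224.

[18] Y. V. Fyodorov and E. Strahov, J. Phys. A36 (2003) 3203; A. Borodin, G. Olshanski and E. Strahov, *Giambelli compatible point processes*, Adv. Appl. Math. 37 (2006) 209.
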